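# Revoting Can Raise and Can Lower the Manipulation Complexity of Natural Runoff Elections

Claude

*Autonomous unpublished manuscript*

## Abstract

Is there a natural election system for which the complexity of manipulation depends on whether the manipulators may change their votes before a runoff? Fitzsimmons, Hemaspaandra, and Hemaspaandra obtained such separations for artificial systems and left the natural case open, even when the two rounds may use different systems.

We prove that in the unique-winner model a whole range of standard systems separates the two problems. The range includes the uncovered set, the minimal covering set, the bipartisan set, the Banks set, and the tournament equilibrium set. For each of them, manipulating a same-system runoff is in P, even with weights, but with revoting it is NP-hard, even for one unweighted manipulator. For the Banks set it is $\Sigma_2^p$-complete. The separation between P and NP-hardness also holds in the nonunique-winner model if the second round is a Condorcet election.

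In the other direction, in the nonunique-winner model, revoting lowers the complexity from NP-complete to P for a weighted same-system runoff on range ballots and for an unweighted two-system runoff on linear orders.

## 1 Introduction

In an election of the form $X$ THEN $Y$, the winners under system $X$ meet in a runoff under system $Y$. The runoff may reuse the original ballots, or the voters may be polled again. For sincere voters this makes no difference. A manipulator who is polled again, however, can use one vote to shape the field and another to win in it.

Fitzsimmons, Hemaspaandra, and Hemaspaandra [FHH16] compared three problems: manipulating $X$, manipulating $X$ THEN $X$, and manipulating $X$ THEN $X$ with revoting. They built systems realizing all eight combinations of P and NP-completeness. The natural systems they examined behaved much more uniformly: a runoff never lowered the complexity, and revoting never changed it. They asked for a natural system whose weighted runoff and revoting problems differ in complexity, and they noted that no example was known even for $X\neq Y$.

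We show that such a difference is shared by many of the central systems based on pairwise majorities. Four candidates illustrate the mechanism. Suppose that, by safe margins, $p$ beats $g$, $g$ beats $f$ and $c$, $f$ beats $c$, and $c$ beats $p$. One manipulator decides the contest between $p$ and $f$, and the system is the uncovered set. If she supports $p$, then $c$ reaches the runoff and $p$ cannot win alone. If she makes $p$ *lose* to $f$, then $f$ covers $c$, and the runoff is among $p$, $f$, and $g$. She now reverses her vote, and $p$ beats both rivals.

Our main theorem says that planning such losses is NP-hard. It applies to every system that refines the uncovered set and contains the bipartisan set or the tournament equilibrium set, subject to a mild condition on pairwise ties. We call these systems *sandwiched*. Without revoting, making $p$ their unique winner is easy. The table lists this result together with our results in the opposite direction.

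| System | Votes | Winner model | One round | Runoff | Revoting |
|---|---|---|---|---|---|
| Any sandwiched system | linear, weighted or not | unique | P | P | NP-hard |
| Banks | linear, weighted or not | unique | P | P | $\Sigma_2^p$-complete |
| Uncovered set THEN Condorcet | linear, weighted or not | nonunique | n/a | P | NP-complete |
| RangeTopTwo | range, weighted | nonunique | P | NP-complete | P |
| 2-Veto THEN uncovered set | linear, unweighted | nonunique | n/a | NP-complete | P |
| Copeland$^0$, three candidates | linear, weighted | unique | NP-complete | P | P |

The third line settles the two-system question in exactly the model of [FHH16]. The first and fourth lines settle the same-system question after one standard change of model each, namely unique winners and range ballots. We do not have a natural same-system example that uses both linear orders and the nonunique-winner model. The last line shows that, for unique winners, adding a runoff can make a well-known system easier to manipulate.

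## 2 Related Work

The closest work is [FHH16] and the study of $X$ THEN $Y$ by Narodytska and Walsh [NW13], who raised the issue of revoting and showed that it can help manipulators. Davies, Narodytska, and Walsh [DNW12] make the same point for elimination rules. Indeed, promoting a weak opponent into a runoff is a long-known tactic. Revoting can also raise the complexity of electoral control in the presence of manipulators, again for an artificial system [FHH13]. The underlying manipulation problems are due to Bartholdi, Tovey, and Trick [BTT89] and Conitzer, Sandholm, and Lang [CSL07].

Tournament solutions are surveyed in [BBH16]. Woeginger [Woe03] proved that recognizing Banks winners is NP-complete. Brandt, Fischer, Harrenstein, and Mair [BFHM10] proved hardness of winner determination for the Banks set and the tournament equilibrium set by one layered construction. We owe to them the idea of treating an interval of solutions at once. Our hardness has a different source, since it holds also where winners are easy to compute.

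Possible and necessary winners of partial tournaments have been studied by Aziz et al. [ABF+15] and by Brill, Freeman, and Conitzer [BFC16]. There the missing edges can be oriented independently. Our main reduction relies on the orientation having to come from linear orders.

## 3 Preliminaries

An election $E$ has a candidate set $C$ and a list of votes. Votes are linear orders, except in Theorem 4.9. Weights, when present, are positive integers written in binary. The *margin* of $u$ over $v$ is the weight preferring $u$ to $v$ minus the weight preferring $v$ to $u$. If it is positive, $u$ *beats* $v$, written $u\to v$. If it is zero, they *tie*. For sets, $A\to B$ means that each member of $A$ beats each member of $B$.

A *Condorcet winner* beats every other candidate. The system Condorcet elects that candidate if there is one, and nobody otherwise.

**Name:** $X$-CUCM.

**Given:** Candidates $C$, nonmanipulative votes, a number of manipulators in unary, and $p\in C$.

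**Question:** Can the manipulators vote so that $p$ wins under $X$?

The problem $X$-CWCM is the version in which all voters have weights. In the *nonunique-winner model*, "wins" means "is among the winners." In the *unique-winner model* it means "is the only winner."

The suffix "-runoff" means that if the initial round has several winners, a second $X$ election is held among them, using the restrictions of the original votes. The suffix "-revoting" means the same, except that the manipulators may cast new votes in the second round. We write $(X,Y)$ in place of $X$ when the second round uses $Y$.

We use the construction of McGarvey [McG53] and Debord [Deb87]. Any prescribed margins that all have the same parity can be realized by a list of votes. This takes polynomial time if the margins are given in unary, or if they are given in binary and weights are allowed.

Our weighted reductions are from the NP-complete problem Partition [GJ79]: given positive integers $k_1,\dots,k_t$ with sum $2K$, does some subcollection have sum $K$?

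An election without pairwise ties defines a tournament $T$. We write $T[R]$ for the subtournament on $R$, and $D(x)$ for the set of candidates that beat $x$. A *tournament solution* selects a nonempty set of candidates from each tournament. We need the following ones.

- The *top cycle* $\mathrm{TC}(T)$ contains the candidates that have a path to every other candidate.
- The *uncovered set* $\mathrm{UC}(T)$ contains those that have a path of length at most two to every other candidate. Equivalently, $x\notin\mathrm{UC}(T)$ exactly if some $y$ *covers* $x$, meaning that $y$ beats $x$ and everything that $x$ beats.
- The *Banks set* $\mathrm{BA}(T)$ contains the top elements of undominated chains. A *chain* is a set on which $T$ is transitive. It is *undominated* if no candidate beats all its members.
- The *bipartisan set* $\mathrm{BP}(T)$ is the support of the unique probability distribution $q$ such that $q(\{y\mid x\to y\})\le q(D(x))$ for every $x$. Existence and uniqueness are proved in [LLL93].
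- The *tournament equilibrium set* $\mathrm{TEQ}(T)$ [Sch90] is defined recursively. A nonempty set $R$ is *retentive* if $\mathrm{TEQ}(T[D(x)])\subseteq R$ for each $x\in R$ with $D(x)\ne\emptyset$. Then $\mathrm{TEQ}(T)$ is the union of the minimal retentive sets, and so is itself retentive.

It is known that $\mathrm{BP}\subseteq\mathrm{MC}\subseteq\mathrm{UC}^\infty\subseteq\mathrm{UC}$ and $\mathrm{TEQ}\subseteq\mathrm{BA}\subseteq\mathrm{UC}$, where MC is the minimal covering set and $\mathrm{UC}^\infty$ is the iterated uncovered set (see [BBH16]).

For an election $E$ with pairwise ties, $\mathrm{UC}(E)$ denotes the candidates that reach every other candidate in at most two steps, each step being a win or a tie. This is the deep uncovered set of [Dug13], and its winner problem is in P. Any tournament solution $S$ also has a *conservative extension* [BBH18], which elects the union of the sets $S(T)$ over all tournaments $T$ obtained by breaking the ties.

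**Definition 3.1.** An election system $X$ is *sandwiched* if the following hold for every election $E$.

1. $\emptyset\ne X(E)\subseteq\mathrm{UC}(E)$.
2. If $E$ defines a tournament $T$, then $X(E)\supseteq\mathrm{BP}(T)$ or $X(E)\supseteq\mathrm{TEQ}(T)$.
3. Each winner that is not a Condorcet winner is tied or beaten by another winner.

We check in Section 4.1.1 that the systems named in the abstract qualify.

## 4 Results

We first prove the separation for all sandwiched systems. We then turn to individual systems, including those for which revoting or a runoff lowers the complexity.

### 4.1 Separation Theorem

**Theorem 4.1.** *Let $X$ be sandwiched. In the unique-winner model the following hold.*

1. *$X$-CWCM and $X$-CWCM-runoff are in P, and hence so are their unweighted versions.*
2. *For each fixed $k\ge1$, $X$-CUCM-revoting with $k$ manipulators is NP-hard.*
3. *$X$-CWCM-revoting with twelve candidates is NP-hard.*

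*If the winner problem of $X$ is in P, then the problems in parts 2 and 3 are NP-complete.*

**Corollary 4.2.** *Let $X$ be sandwiched. In the nonunique-winner model, $(X,\mathrm{Condorcet})$-CWCM-runoff is in P, whereas $(X,\mathrm{Condorcet})$-CUCM-revoting and $(X,\mathrm{Condorcet})$-CWCM-revoting are NP-hard. For $X=\mathrm{UC}$ the latter two are NP-complete.*

Here and later, membership in NP for systems with easy winner problems follows by guessing the manipulators' votes.

#### 4.1.1 Polynomial-Time Cases of the Separation Theorem

The next lemma contains all that we use about BP and TEQ.

**Lemma 4.3.** *Let $S\in\{\mathrm{BP},\mathrm{TEQ}\}$ and let $T$ be a tournament.*

*(a) If $x\in S(T)$, $y\notin S(T)$, and $y\to x$, then some member of $S(T)$ beats both $x$ and $y$.*

*(b) Each nonmember of $S(T)$, and each member that is not a Condorcet winner, is beaten by a member of $S(T)$.*

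*(c) Suppose that $f\in S(T)$, $D(f)\ne\emptyset$, and $f\to g\to D(f)$. Suppose also that each candidate outside $D(f)\cup\{f,g\}$ loses to $g$ or loses to all of $D(f)$. Then $S(T[D(f)])\subseteq S(T)$.*

**Proof.** For any one tournament, (a) implies (b). Given a nonmember $y$, pick any member $x$; either $x\to y$ or (a) applies. Given a member $x$ that is beaten by some $y$, either $y$ is a member or (a) applies.

For TEQ we prove (a) by induction on the number of candidates. Retentiveness gives $\mathrm{TEQ}(T[D(x)])\subseteq\mathrm{TEQ}(T)$, so $y\notin\mathrm{TEQ}(T[D(x)])$. By (b) for the smaller tournament, a member of $\mathrm{TEQ}(T[D(x)])$ beats $y$, and this member also beats $x$. Part (c) is immediate from retentiveness.

For BP, let $q$ be the defining distribution. If (a) fails, then $y$ beats $x$ and every member of the support that beats $x$. These candidates have mass $q(x)+q(D(x))\ge(1+q(x))/2>1/2$, which contradicts the inequality for $y$.

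For (c), let $q'$ be the distribution of $T[D(f)]$. Put mass $1/3$ on $f$, mass $1/3$ on $g$, and $q'/3$ on $D(f)$. The defining inequality holds with equality for $f$ and $g$. A member of $D(f)$ beats $f$ and loses to $g$, so its inequality follows from that for $q'$. Every other candidate loses to $f$ and to a further third of the mass. By uniqueness, this distribution is $q$. ∎

By part (b), condition 3 of Definition 3.1 follows from condition 2 when there are no ties. When there are ties and $p$ is not a Condorcet winner, break them against $p$ to obtain $T$. Then $\mathrm{BP}(T)$ and $\mathrm{TEQ}(T)$ each contain another candidate that ties or beats $p$ in $E$. Moreover, $\mathrm{UC}(T)\subseteq\mathrm{UC}(E)$ for every way of breaking ties. So UC is sandwiched, and so are the conservative extensions of BP, MC, $\mathrm{UC}^\infty$, TEQ, and BA.

The extensions of BP and MC due to Dutta and Laslier [DL99], applied to the signs of the margins, qualify as well, and their winner problems are in P [BF08]. They lie inside $\mathrm{UC}(E)$ and contain the support of every optimal strategy of the zero-sum game given by those signs. By strict complementarity, some optimal strategy gives negative payoff to every candidate outside its support. If $p$ is not a Condorcet winner, that strategy is not concentrated on $p$. Since the payoff of $p$ is at most zero, another member of the support ties or beats $p$.

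In a manipulation instance, call $c\ne p$ a *threat* if $p$ fails to beat $c$ even when all manipulators rank $p$ first.

**Lemma 4.4.** *Suppose that $X$ satisfies condition 3 of Definition 3.1 and elects a Condorcet winner alone whenever there is one. In the unique-winner model:*

*(a) With no runoff, or with a runoff but no revoting, $p$ can be made to win exactly if there is no threat.*

*(b) With revoting, $p$ can be made to win exactly if some initial-round votes produce a winner set that contains $p$ and no threat.*

**Proof.** Under these assumptions, $p$ is the only winner of an election exactly if $p$ is its Condorcet winner. This gives (b), and it gives (a) when there is no runoff. Suppose that $p$ wins a runoff without revoting. Then, under the initial votes, $p$ beats every other initial-round winner. By condition 3, $p$ was already a Condorcet winner of the initial round. ∎

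Sandwiched systems meet the assumptions of the lemma, so part 1 of Theorem 4.1 follows. Also, $p$ wins a second round under Condorcet exactly if $p$ is its only winner under $X$. Thus Corollary 4.2 follows from Theorem 4.1.

#### 4.1.2 The Tower Construction

A *tower* has candidates $p$, $g_0$, $e$, and $\bar e$, together with levels $1,\dots,r$. Level $i$ consists of a nonempty set $F_i$ of *filters*, a *guard* $g_i$, and two further candidates $\bar f_i$ and $\bar g_i$. Candidates written with a bar are *shadows*. They will be the threats.

Let $H_{r+1}=\{e,\bar e\}$, and let $H_i$ be level $i$ together with $H_{i+1}$. The *base tournament* is a nest of three-cycles:
$$p\to g_0\to H_1\to p,$$
$$F_i\cup\{\bar f_i\}\ \to\ \{g_i,\bar g_i\}\ \to\ H_{i+1}\ \to\ F_i\cup\{\bar f_i\}\qquad(1\le i\le r).$$
In addition, each $F_i$ is a chain, $F_i\to\bar f_i$, $g_i\to\bar g_i$, and $e\to\bar e$.

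Some base edges are declared *soft*. The edge $(h,p)$ is soft for each nonshadow $h\in H_1$. At a level $i$ that has a single filter $f$, we may also declare soft any edges of the forms
$$(f,g_i),\qquad(h,f),\qquad(g_i,h),$$
where $h$ is a filter or guard of a later level. We require that $(h,f)$ and $(g_i,h)$ are never both soft for the same $h$. No other edges are soft, so no soft edge touches a shadow.

A *variant* is a tournament obtained by reversing some soft edges. A *selection* is a set $Q=\{f_1,g_1,\dots,f_r,g_r\}$ with $f_i\in F_i$ for each $i$.

**Lemma 4.5.** *Let $T$ be a variant and let $S\in\{\mathrm{BP},\mathrm{TEQ}\}$.*

*(a) $p\in S(T)$.*

*(b) If, for some selection $Q$, no base edge starting at a member of $Q\cup\{e\}$ is reversed, then $\mathrm{UC}(T)$ contains no shadow.*

*(c) If $S(T)$ contains no shadow, then there is a selection $Q$ such that no edge with both ends in $Q$ is reversed.*

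**Proof.** (a) Only $p$ beats $g_0$, so Lemma 4.3(b) gives $p\in S(T)$.

(b) In the base tournament $f_i$ covers $\bar f_i$, $g_i$ covers $\bar g_i$, and $e$ covers $\bar e$. In $T$ these covering candidates keep all their wins, and the shadows gain none.

(c) We construct sets $R_1\supseteq\dots\supseteq R_{r+1}$ such that $R_i\subseteq H_i$, the set $R_i$ contains all shadows of $H_i$, and $S(T[R_i])\subseteq S(T)$. We also find filters $f_i\in F_i$ with
$$f_i,g_i\in R_i\qquad\text{and}\qquad f_i\to g_i\to R_{i+1}\to f_i .\tag{1}$$
This suffices, because all selected candidates of later levels lie in $R_{i+1}$.

Take $R_1=D(p)$. It has the required properties by part (a) and Lemma 4.3(c), applied to $p$ and $g_0$.

Suppose that $R_i$ has been constructed. For the rest of the proof we work inside $T[R_i]$. Write $F=F_i\cap R_i$, $H=H_{i+1}\cap R_i$, and $W=S(T[R_i])$, and drop the subscript from $g_i$, $\bar f_i$, and $\bar g_i$. The set $W$ contains no shadow. So Lemma 4.3(a) applies whenever a shadow of $H_i$ beats a member of $W$.

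Call $h\in H$ an *intruder* if $h$ beats $g$ in $T$. By the restriction on soft edges, an intruder also beats all of $F\cup\{\bar f\}$. Note that only members of $F\cup\{\bar f,g\}$ beat $\bar g$, and that only intruders and members of $F\cup\{\bar f\}$ beat $g$.

*Step 1: $W$ contains no intruder.* If it contained an intruder $h$, then, as $\bar g\to h$, some candidate would beat both $\bar g$ and $h$. But $h$ beats everything that beats $\bar g$.

*Step 2: $g\in W$.* Suppose not, so that $W\subseteq F\cup H$. For each $h\in W\cap H$, some member of $W$ beats both $\bar g$ and $h$, and this member lies in $F$. Hence $W$ contains some $f\in F$, and no member of $W\cap H$ beats all of $F$.

Since $\bar e\to f$, some $z\in W$ beats both $\bar e$ and $f$. As $\bar e\to F$, we have $z\in H$. But $z$ beats all of $F$: either $F_i=\{f\}$, or no edge between $H$ and $F_i$ is soft. This is a contradiction.

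*Step 3: There are no intruders.* An intruder $h$ would lie outside $W$ and beat $g\in W$, so some member of $W$ would beat both. By Step 1 that member is in $F$. But $h\to F$.

*Step 4: Choosing the filter.* Since $\bar f\to g$, some member of $W$ beats $g$, and it must lie in $F$. Let $f_i$ be the top of the nonempty chain $F$. Then $f_i\to g$: we have just shown this if $F_i$ is a singleton, and otherwise the edge is not soft. Also $f_i\in W$. Otherwise a member of $W$ would beat both $f_i$ and $g$, and it would be a member of $F$ above $f_i$.

*Step 5: Passing to the next level.* Let $R_{i+1}$ consist of the members of $R_i$ that beat $f_i$. It lies in $H$ and contains all shadows of $H_{i+1}$, so it is nonempty. Steps 2 to 4 give (1). Every remaining member of $R_i$ is either in $H\cup\{\bar g\}$ and loses to $g$, or in $(F-\{f_i\})\cup\{\bar f\}$ and loses to all of $H$. Lemma 4.3(c) gives $S(T[R_{i+1}])\subseteq W\subseteq S(T)$. ∎

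#### 4.1.3 Hard Cases of the Separation Theorem

**Proof of Theorem 4.1, part 2.** We reduce from 3SAT. Given a formula, build a tower with the following levels.

- First comes one level for each literal $\lambda$ over the variables of the formula. It has a single filter $f_\lambda$ and the guard $g_\lambda$.
- Then comes one level for each clause. Its filters are the three literal occurrences in that clause.

For each literal $\lambda$, declare soft the edge $(f_\lambda,g_\lambda)$, the edge $(o,f_\lambda)$ for each occurrence $o$ of $\lambda$, and the edge $(g_\lambda,o')$ for each occurrence $o'$ of $\neg\lambda$. This respects the restriction on soft edges.

A selection amounts to a choice of one occurrence per clause. If it contains an occurrence $o$ of $\lambda$ and an occurrence $o'$ of $\neg\lambda$, then it contains the cycle of soft base edges
$$o,\ f_\lambda,\ g_\lambda,\ o',\ f_{\neg\lambda},\ g_{\neg\lambda},\ o.\tag{2}$$
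Conversely, every cycle of soft base edges passes through some $(f_\lambda,g_\lambda)$, arriving from an occurrence of $\lambda$ and leaving to an occurrence of $\neg\lambda$. So the formula is satisfiable exactly if some selection contains no such cycle.

Choose nonmanipulators who give margin $1-k$ to each soft base edge and margin $3k+1$ to every other base edge. After the $k$ manipulators vote, all margins are odd, and the resulting tournament $T$ is a variant. A soft edge $(u,v)$ keeps its direction exactly if all manipulators rank $u$ above $v$. The threats are precisely the shadows.

Suppose that the formula is satisfiable, and let $Q$ be a selection with no cycle of soft edges. Let all manipulators rank $Q$ first, in one topological order of its soft edges, then $e$, and then the rest. By Lemma 4.5(a) and (b) and Definition 3.1, the initial-round winners include $p$ and no shadow. By Lemma 4.4, $p$ can be made to win.

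Conversely, suppose that $p$ can be made to win. Then some initial round has no shadow among its winners, so $\mathrm{BP}(T)$ or $\mathrm{TEQ}(T)$ contains no shadow. Lemma 4.5(c) gives a selection whose internal soft edges all keep their direction. These edges all agree with the first manipulator's linear order, so they contain no cycle. The formula is therefore satisfiable. ∎

**Proof of Theorem 4.1, part 3.** We reduce from Partition. Take a tower with two levels and a single filter on each, which has twelve candidates. Declare soft the four edges of the cycle
$$(f_1,g_1),\quad(g_1,f_2),\quad(f_2,g_2),\quad(g_2,f_1).$$
The manipulators have weights $k_1,\dots,k_t$. The nonmanipulators give margin $1$ to $(f_1,g_1)$ and $(f_2,g_2)$, margin $1-2K$ to all other soft edges, and margin $2K+1$ to the remaining base edges.

Every outcome is a variant, and the threats are the shadows. Each of $(f_1,g_1)$ and $(f_2,g_2)$ keeps its direction exactly if manipulators of total weight at least $K$ support it. Every other soft edge needs the support of all manipulators.

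Given a partition, let one half begin its votes with $g_2>f_1>g_1>f_2>e$, and let the other half begin with $g_1>f_2>g_2>f_1>e$. Lemma 4.5(a) and (b) apply, so $p$ can be made to win.

Conversely, if $p$ can be made to win, then by Lemma 4.5(c) all four edges of the cycle keep their direction in the initial round. Every manipulator supports $(g_1,f_2)$ and $(g_2,f_1)$, and so supports at most one of the other two edges. The supporters of those two edges thus form disjoint sets, each of weight at least $K$. This is a partition. ∎

The unweighted hardness survives a substantial enlargement of the coalition.

**Theorem 4.6.** *Let $X$ be UC, or the conservative extension of a tournament solution that lies inside UC and always contains BP or TEQ. Fix $k\ge1$. In the unique-winner model with revoting, it is NP-hard to distinguish elections in which $k$ unweighted manipulators can make $p$ win from elections in which no coalition of fewer than $3k/2$ can.*

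**Proof.** Use the nonmanipulators from part 2. If the formula is satisfiable, $k$ manipulators suffice. Suppose that it is unsatisfiable and that $k'<3k/2$ manipulators succeed. The shadows are still threats, and only soft edges can be tied or reversed.

Break all initial-round ties against the base direction to obtain a variant $T$. The winner set contains $\mathrm{BP}(T)$ or $\mathrm{TEQ}(T)$. So Lemma 4.5(c) gives a selection whose internal base edges all have positive margin. It contains a cycle (2), and each edge of this cycle is supported by at least $(k+k')/2$ manipulators. A linear order supports at most five of the six edges. Hence $3(k+k')\le5k'$, which contradicts $k'<3k/2$. ∎

### 4.2 Specific Voting Rules

#### 4.2.1 The Banks Set and the Top Cycle

Let Banks denote the conservative extension of BA. For this system, revoting moves the problem from P to the second level of the polynomial hierarchy.

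**Theorem 4.7.** *In the unique-winner model, Banks-CUCM-revoting and Banks-CWCM-revoting are $\Sigma_2^p$-complete. Hardness holds with one unweighted manipulator.*

**Proof.** Being a Banks winner is an NP property: guess a way of breaking ties and an undominated chain. The condition in Lemma 4.4(b) is therefore in $\Sigma_2^p$.

For hardness, let $\varphi(x_1,\dots,x_n,y_1,\dots,y_m)$ be a CNF formula. It is $\Sigma_2^p$-complete to decide whether some assignment $\alpha$ to the $x$ variables makes $\varphi(\alpha,\cdot)$ unsatisfiable [Wra76].

Take the base tournament of a tower with $r=n+1$ levels, where $F_1=\{f_1\}$ and $F_{i+1}=\{x_i,\neg x_i\}$. Replace $H_{r+1}$ by the following candidates.

- For each $j\le m$ and each $u\in\{y_j,\neg y_j,w_j\}$ there is a *block* $[u]=\{u,\bar u\}$ with $u\to\bar u$. We set $[y_j]\to[\neg y_j]\to[w_j]\to[y_j]$. Blocks with smaller index $j$ beat blocks with larger index.
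- There is a candidate $c$ that beats all blocks.
- There is one *blocker* for each $j\le m$ and one for each clause. The blocker of $j$ loses to $[w_j]$. The blocker of a clause loses to the blocks of its $y$ literals. Blockers beat $c$ and all other blocks. Edges among blockers are arbitrary.

We make one exception to the rule that $H_{r+1}$ beats all filters: the blocker of a clause also loses to the $x$ literals of that clause.

The only soft edges are the $(h,p)$ with $h\in H_1$ neither a shadow nor $c$. They get margin $0$, and all other edges get margin $2$. The single manipulator thus chooses freely which of these $h$ beat $p$. We call those candidates *raised*. The threats are $c$ and the shadows. The candidates that beat $c$ are $g_0$, the guards, the $\bar g_i$, and the blockers.

Suppose that $\varphi(\alpha,\cdot)$ is unsatisfiable. Raise every eligible candidate except the $x$ literals that are false under $\alpha$. The chain $\{p,g_0\}$ is undominated, so $p$ is a winner. Each $\bar f_i$ is covered by the raised filter of its level, and each other shadow is covered by its unbarred partner.

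It remains to exclude $c$. Suppose that $c$ is the top of an undominated chain $Z$. Since $g_0$ does not beat all of $Z$, we have $p\in Z$. Since $g_1$ does not, $Z$ contains some $z\in\{f_1,\bar f_1\}$. A false $x$ literal $\lambda$ satisfies $\lambda\to z\to p\to\lambda$, so it is not in $Z$.

The blocker of $j$ forces $Z$ to meet $[w_j]$, so $Z$ does not meet both $[y_j]$ and $[\neg y_j]$. Each clause blocker loses to a member of $Z$. Setting $y_j$ true exactly when $Z$ meets $[y_j]$ therefore satisfies $\varphi(\alpha,\cdot)$, a contradiction. So no threat is a winner, and $p$ can be made to win.

Conversely, suppose that some initial vote leaves no threat among the winners. If no filter of level $i$ is raised, consider the chain
$$\bar f_i,\ \bar g_i,\ \bar f_{i-1},\ \dots,\ \bar f_1,\ p.$$
It is undominated. Indeed, $p$ beats $g_0$ and $F_i$, the shadow $\bar g_i$ beats $H_{i+1}$, the shadow $\bar f_i$ beats all earlier filters, and each $\bar f_j$ beats $g_j$ and $\bar g_j$. So $\bar f_i$ would be a winner. Hence we can choose a raised filter on each level, and the chosen literals define an assignment $\alpha$.

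Suppose that $\beta$ satisfies $\varphi(\alpha,\cdot)$. List the following from top to bottom:

- the candidate $c$;
- the shadows of the $w_j$ and of the $y$ literals true under $\beta$, in their transitive order;
- the chosen $x$ literals, from the last level to the first;
- $\bar f_1$, and then $p$.

This is a chain, and every candidate that beats $c$ loses to one of its members. So $c$ is a winner, a contradiction. Thus $\varphi(\alpha,\cdot)$ is unsatisfiable. ∎

The upper end of the sandwich cannot be raised from the uncovered set to the top cycle, unless P = NP. In fact, within that larger range the top cycle is the only solution for which revoting never helps.

**Theorem 4.8.** *Let $S$ be a tournament solution that lies inside TC and always contains BP or TEQ, and let $X$ be its conservative extension. In the unique-winner model, $X$-CUCM-runoff and $X$-CUCM-revoting are the same language if and only if $S=\mathrm{TC}$.*

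**Proof.** Lemma 4.4 applies to $X$, by the argument following Lemma 4.3.

Let $S=\mathrm{TC}$, let $c$ be a threat, and suppose that $p\in\mathrm{TC}(T)$ for some way $T$ of breaking the initial-round ties. If $c$ and $p$ are tied, redirect their edge so that $c\to p$. Now $c$ has a path to every candidate, since a path from $p$ that used the old edge can start at $c$ instead. So $c$ is a winner whenever $p$ is, and the two languages coincide.

Now suppose that $S(T)\ne\mathrm{TC}(T)$. A path from $\mathrm{TC}(T)-S(T)$ into $S(T)$ contains an edge $c\to p$ with $c\notin S(T)$ and $p\in S(T)$. Give margin $0$ to the edges of $T$ from members of $S(T)$ to $p$, and margin $2$ to all other edges of $T$. With one manipulator, $c$ is a threat and no member of $S(T)$ is. Ranking $p$ last produces $T$. So $p$ can be made to win with revoting, but not without it. ∎

#### 4.2.2 Revoting Can Lower Complexity

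Fix an integer $L\ge2$. A *range ballot* gives each candidate a score in $\{0,\dots,L\}$. As in normalized range voting [Men13], the system RangeTopTwo linearly rescales each ballot so that its lowest score among the current candidates is $0$ and its highest is $L$. Constant ballots are ignored. With three or more candidates, the two highest totals win, with ties broken by a fixed order. With fewer candidates, those with the highest total win. On two candidates this is majority rule.

Apart from tie-breaking and the rescaling in the initial round, RangeTopTwo THEN RangeTopTwo is the method known as STAR voting ("score then automatic runoff"). The next proof is equally valid without that rescaling.

**Theorem 4.9.** *In the nonunique-winner model, RangeTopTwo-CWCM and RangeTopTwo-CWCM-revoting are in P, whereas RangeTopTwo-CWCM-runoff is NP-complete, even with three candidates.*

**Proof.** With a single round, or with at most two candidates, it is optimal to give $L$ to $p$ and $0$ to everyone else.

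With revoting and at least three candidates, try each possible opponent $a$. In the initial round give $L$ to $p$ and $a$ and give $0$ to the rest. This maximizes the totals of $p$ and $a$ while minimizing all the others. In the runoff, support $p$. If any strategy succeeds with opponent $a$, this one does.

For hardness we reduce from Partition. The candidates are $p$, $a$, and $b$. The manipulators have weights $3Lk_1,\dots,3Lk_t$, which sum to $6LK$. The nonmanipulators are as follows.

| Weight | Scores for $(p,a,b)$ |
|---|---|
| $3LK-1$ | $(0,1,L)$ |
| $3LK-2$ | $(0,0,L)$ |
| $2$ | $(L-1,0,L)$ |
| $2$ | $(0,L,1)$ |

They give $p$, $a$, and $b$ the totals $2L-2$, $3LK+2L-1$, and $6L^2K-L+2$, respectively. They give $a$ a margin of $3LK-1$ over $p$. They all prefer $b$ to $p$ and they outweigh the manipulators, so $p$ can win only in a runoff against $a$.

Suppose that $p$ wins, and let $x$ be the weight of the manipulators who score $p$ strictly above $a$. The runoff requires $x\ge3LK-1$. Each of these manipulators gives $a$ a rescaled score of at most $L-1$. So the total of $a$ minus that of $b$ is at most $3LK+3L-3-x$, and this must be nonnegative. Since $x$ is a multiple of $3L$, we get $x=3LK$, which yields a partition.

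Conversely, given a partition, let one half vote $(L,L-1,0)$ and the other half vote $(L,L,0)$. Then $p$ leads $b$ by $3L-4>0$, $a$ leads $b$ by $3L-3>0$, and $p$ wins the runoff by a margin of one. ∎

Neither weights nor range ballots are needed if the rounds may use different systems. Under 2-Veto, each voter vetoes her last two candidates, and the least vetoed candidates win.

**Theorem 4.10.** *In the nonunique-winner model, (2-Veto, UC)-CUCM-revoting is in P, whereas (2-Veto, UC)-CUCM-runoff is NP-complete.*

**Proof.** We first give the algorithm. Let there be $k$ manipulators and at least three candidates, the other cases being trivial. Let $v(c)$ count the nonmanipulative vetoes of $c$.

Call $(a,b)$ a *step* if the nonmanipulative margin of $a$ over $b$ is at least $-k$. Call a set $W\ni p$ *good* if $p$ reaches each member of $W$ in at most two steps within $W$. With revoting, $p$ can be made a UC winner on $W$ exactly if $W$ is good. Necessity is clear. For sufficiency, rank $p$ first, then the candidates one step from $p$, and then the rest.

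The manipulators can add $u(c)$ vetoes to each candidate $c$ exactly if $0\le u(c)\le k$ for all $c$ and $\sum_c u(c)=2k$. To realize such numbers, list $u(c)$ consecutive copies of each $c$, and let manipulator $i$ veto entries $i$ and $i+k$.

Try each possible final veto count $\ell\in\{v(p),\dots,v(p)+k\}$ for $p$. A set $W\ni p$ is *achievable* if such numbers exist with $u(c)=\ell-v(c)$ for $c\in W$ and $u(c)\ge\ell+1-v(c)$ for $c\notin W$. These conditions confine each $u(c)$ to an interval. So we can test a given $W$ by checking that the intervals are nonempty and that $2k$ lies between the sums of their lower and upper ends.

Let $W^*$ be the set of candidates that $p$ reaches in at most two steps within $\{c\mid v(c)\le\ell\}$. It is good, and it contains every good achievable set.

Suppose that $W\ne W^*$ is good and achievable and omits at least three candidates. Add to it a member $c$ of $W^*-W$, taking one that is a single step from $p$ if there is any. The new set is good. The interval of $c$ becomes the single legal value $\ell-v(c)$, which is below its former lower end. At least two candidates remain outside, each with upper end $k$. So the new set is achievable too. It therefore suffices to test $W^*$ and the polynomially many sets that omit at most two candidates.

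For hardness we use the following problem, which is NP-complete because it includes 3-Partition [GJ79]. We are given, in unary, a bound $B$ and positive integers $s_1,\dots,s_n\le B$ with sum $qB$. We ask whether they can be split into $q$ groups of sum $B$.

There are $k=qB$ manipulators. The candidates are $p$, *bins* $b_1,\dots,b_q$, *items* $c_1,\dots,c_n$, and two dummies. We arrange the nonmanipulators so that:

- $v(p)=B$, $v(b_j)=0$, $v(c_i)=B-s_i$, and each dummy has more than $B+k$ vetoes;
- $p$ has margin $k+1$ over each bin, and each item has margin $k+1$ over $p$;
- $b_j$ has margin $2(B-s_i)-k+1$ over $c_i$.

To do so, first supply the vetoes of the nondummies, pairing each with a veto of a dummy. Then correct the margins among nondummies by the McGarvey–Debord construction, with both dummies last in every new vote. Unspecified margins among nondummies are set to $\pm(k+1)$. Finally, add pairs of votes that are opposite on the nondummies and veto both dummies.

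With these margins, $b_j$ beats $c_i$ if at most $B-s_i$ manipulators rank $c_i$ above $b_j$, and it loses otherwise.

For $p$ to survive the initial round, each bin needs at least $B$ further vetoes and each $c_i$ needs at least $s_i$. These demands use up all $2k$ available vetoes. So they are met exactly, and the runoff is among all nondummies. There $p$ is a winner exactly if each item is beaten by some bin.

Suppose that this happens, and assign each item $c_i$ to a bin $b_j$ that beats it. A manipulator who vetoes $b_j$ but not $c_i$ ranks $c_i$ above $b_j$. So at least $s_i$ of the $B$ manipulators who veto $b_j$ also veto $c_i$. Each of them has only one other veto, so the items assigned to $b_j$ have total size at most $B$. This is the required split.

Conversely, suppose that a split is given. For each item $i$ in group $j$, let $s_i$ manipulators vote
$$p>\text{other bins}>\text{other items}>\text{dummies}>b_j>c_i.$$
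All veto demands are met, and exactly $B-s_i$ manipulators rank $c_i$ above $b_j$. So $p$ is a winner of the runoff. ∎

#### 4.2.3 A Runoff Can Lower Complexity

Copeland$^0$ elects the candidates with the most pairwise wins, with ties counting for nothing. Its three-candidate manipulation problem was analyzed by Faliszewski, Hemaspaandra, and Schnoor [FHS08]. We include the short hardness argument for completeness. What is new is that a runoff removes the hardness.

**Theorem 4.11.** *In the unique-winner model with three candidates, Copeland$^0$-CWCM is NP-complete, whereas Copeland$^0$-CWCM-runoff and Copeland$^0$-CWCM-revoting are in P.*

**Proof.** Given a Partition instance, use manipulators of weights $k_1,\dots,k_t$. Give $p$ margin $2K+2$ over $a$, give $b$ margin $2K$ over $p$, and let $a$ and $b$ tie. Then $p$ gets exactly one win. So $p$ is the only winner exactly if all manipulators rank $p$ above $b$ and their weight splits evenly between $a>b$ and $b>a$.

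With a runoff, we claim that it suffices to try the unanimous votes $p>a>b$ and $p>b>a$, whether or not revoting is allowed. This is clear if $p$ can beat both rivals. If $p$ can beat neither, $p$ cannot win alone. So suppose that $p$ can beat $a$ but not $b$, and that some strategy succeeds.

Then either $p$ is the only winner of a three-candidate round, or the initial-round winners are $p$ and $a$. In both cases there is a three-candidate round in which $b$ has fewer wins than $p$, and hence none. So under the unanimous vote $p>a>b$, candidate $p$ beats $a$ and ties $b$, while $a$ ties or beats $b$. Then $p$ wins outright, or wins the runoff against $a$. ∎

## 5 Conclusions and Open Problems

Whether ballots are reused in a runoff can determine the complexity of manipulating natural systems. For sandwiched systems in the unique-winner model, reused ballots leave the manipulators nothing better to do than rank $p$ first. New ballots give them more power, but deciding whether that power suffices is NP-hard. For RangeTopTwo and for 2-Veto THEN UC, the difficulty lies in making one ballot serve both rounds, and revoting removes it.

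Three questions remain. Is there a natural same-system separation with linear orders in the nonunique-winner model? Can the factor $3/2$ in Theorem 4.6 be replaced by an arbitrary constant for all the systems it covers? And what happens for sandwiched systems when runoffs with revoting may be repeated any number of times?
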